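# Limits and universality of firing rate control by periodic forcing in population models with NMDA synapses

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

NMDA currents depend on both the presynaptic rate and the postsynaptic voltage, so a zero-mean oscillation can change average firing rates. We ask how much control over a rate code this mechanism provides in excitatory-inhibitory population models with linear gain functions. We first consider the time-averaged limit, with voltages below −58 mV. If no NMDA current has a net inhibitory effect, a network has at most one stable state. Sinusoidal forcing then cannot stably raise all of its NMDA-coupled rates and voltages by their root-mean-square (rms) oscillation amplitudes, and this constant is sharp. In contrast, two suitably balanced populations that both carry NMDA synapses can approximate any one-dimensional dynamics, with arbitrarily small oscillations. Our main result does not require the time-averaged limit. For each $d$ we construct one precisely tuned network of $35d+8$ populations that receives a single, almost sinusoidal, zero-mean signal. By choosing only the weak harmonics of this signal, one can make $d$ firing rates follow any prescribed $C^1$ vector field on a fixed cube, to any accuracy and after a slowing of time, on an attracting invariant manifold. Under tonic input no network of fixed size has this property, even if its weights may be changed.

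## I. INTRODUCTION

Neural populations represent information by their firing rates, and they also take part in collective rhythms. It has been proposed that the rhythms govern the rate code, by routing it (Akam, Kullmann, 2010) or by determining which activity patterns can persist (Dipoppa, Gutkin, 2013; Schmidt et al., 2018; Champion et al., 2023). These proposals raise two questions. Which circuits allow a zero-mean signal to produce a large and stable change of the mean rates? And can such a signal do anything that a tonic input cannot?

Novikov and Gutkin (2018) addressed the first question for a two-population circuit whose only non-linearity is the NMDA current. With NMDA synapses on the excitatory population alone (their Model 1), a saddle-node bifurcation limited the rate shift. With NMDA synapses on both populations (their Model 2), a parameter scan gave shifts of up to about 20 Hz. Their analysis did not give a bound valid for all weights, or determine what limits the second circuit. Mean shifts have also been computed for single neurons (Voronenko, Lindner, 2017) and for feedforward cascades (Massas, Margaliot, 2026), where recurrent stability is not at issue.

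The second question is related to universal approximation. Recurrent networks approximate arbitrary dynamics when their size and weights depend on the target (Funahashi, Nakamura, 1993), and inputs can take the place of adjustable weights (Cotter, Conwell, 1990). Closest in spirit is the work of Hoppensteadt and Izhikevich (1999), in which one common signal sets the finitely many effective couplings of an oscillator network. Fixed systems can also interpolate finite data sets using several time-dependent controls (Cuchiero et al., 2020), or approximate a function of time encoded in the initial condition (Bournez, Pouly, 2020). To our knowledge, it has not been shown that one periodic signal can impose an arbitrary phase portrait on a fixed neural circuit.

We answer both questions for the $N$-population version of the Novikov–Gutkin model, in four steps. (1) We describe the model and prove an inequality for one NMDA connection. (2) In the time-averaged limit, we show that a stable shift exceeding the oscillation at every NMDA connection requires slow inhibition (Theorem 1). (3) In the same limit, we show that a balanced Model 2 obeys no such bound (Theorem 2). (4) For the full equations, we construct a fixed network whose slow dynamics are set by the waveform of one input (Theorem 3), and we show that tonic inputs cannot replace the waveform.

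## II. THEORY

### A. The network model

Each population $j=1,\dots,N$ is excitatory or inhibitory and has a firing rate $r_j$ and a mean voltage $V_j$. Let $r_{j0}>0$ and $V_{j0}<-58$ mV be their resting values, and let $I_j$ be the deviation of the NMDA current from rest. The equations are

$$
\begin{cases}
\tau_{rj}\dot r_j=-(r_j-r_{j0})+c_ju_j,\\
\tau_{Vj}\dot V_j=-(V_j-V_{j0})+u_j,\\
\tau\dot I_j=-I_j+\sum_kJ_{jk}\,[\,g(V_j)r_k-g(V_{j0})r_{k0}\,],\\
u_j=\sum_kW_{jk}(r_k-r_{k0})+I_j+h_j(t).
\end{cases}\tag{1}
$$

The inputs $h_j$ are continuous, have period $T=2\pi/\omega$ and have zero mean. Currents are measured by the depolarization they produce, and $c_j>0$.

The weights obey Dale's law. If $k$ is excitatory, then $W_{jk}\ge0$ and $J_{jk}\ge0$. If $k$ is inhibitory, then $W_{jk}\le0$ and $J_{jk}=0$. We require the fast $(r,V)$ subsystem, with the currents frozen, to be exponentially stable.

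The voltage dependence is

$$g(V)=\big[1+e^{-\beta V}/3.57\big]^{-1}=\big[1+e^{-\beta(V-V_h)}\big]^{-1},$$

with $\beta=0.062\ \mathrm{mV}^{-1}$ and $V_h\approx-20.5$ mV. For $N=2$, system (1) is system (16) of Novikov and Gutkin in rescaled variables.

### B. Modelling assumptions

We retain the simplifications of the original model. The gain functions are linear, the fast synapses are instantaneous, and the slow variables are non-saturating NMDA currents.

We call a solution *admissible* if $r_j(t)>0$ and $V_j(t)\le-58$ mV for all $j$ and $t$. We have $g(-58\ \mathrm{mV})<0.09$ and

$$g'''=\beta^3g(1-g)(1-6g+6g^2),\qquad g''''=\beta^4g(1-g)(1-2g)(1-12g+12g^2).$$

Hence $g$ and its first four derivatives are positive in the admissible range.

### C. Slow dynamics and the time-averaged system

The *stroboscopic map* advances the state by one period. We use the following standard consequence of the persistence of normally hyperbolic manifolds (Fenichel, 1971; Hirsch et al., 1977; Jelbart, Kuehn, 2023).

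**Lemma 1.** *Let $\Pi_\varepsilon$ be a smooth family of diffeomorphisms. Suppose that $\Pi_0$ has an embedded $d$-dimensional manifold of fixed points $Z(x)$, at each of which all but $d$ multipliers lie strictly inside the unit circle. Over any compact box of values of $x$, and for small $\varepsilon$, this manifold continues to a locally invariant, exponentially attracting manifold $Z_\varepsilon(x)$. It is of class $C^4$ jointly in $x$, $\varepsilon$ and any further parameters. The map on it is*

$$x\mapsto x+\varepsilon B(x)+O(\varepsilon^2)\quad\text{in }C^2,$$

*where $DZ(x)B(x)$ is the projection of $\partial_\varepsilon\Pi_\varepsilon|_{\varepsilon=0}$ onto the tangent space along the stable subspace.*

Equivalently, $B$ is the asymptotic drift per period in the variational equation with respect to $\varepsilon$. Local invariance means that orbits can leave the manifold only through its boundary.

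Let $\mathcal A$ be the set of populations that receive NMDA synapses, assumed non-empty. The other currents are set to zero. For frozen $I$, the fast variables converge to

$$V_j=V_{j0}+x_j+\xi_j(t),\qquad r_j=r_{j0}+c_jx_j+\rho_j(t).\tag{2}$$

Here $x=QI$ with $Q=(1-W\operatorname{diag}(c))^{-1}$. The oscillations $\xi_j,\rho_j$ have zero mean and do not depend on $I$. Writing $\langle\cdot\rangle$ for the mean over a period, we obtain the *time-averaged system*

$$\tau\dot I=-I+G(QI),\qquad G_j(x)=\sum_kJ_{jk}\big[\langle g(V_j)r_k\rangle-g(V_{j0})r_{k0}\big],\quad j\in\mathcal A,\tag{3}$$

with $V_j$ and $r_k$ given by (2).

An equilibrium of (3) is admissible if (2) is admissible. It is *stable* if all eigenvalues of the $\mathcal A\times\mathcal A$ matrix $M=DG(x)Q$ have real part less than 1. By Lemma 1 with $\varepsilon=1/\tau$, a stable equilibrium gives a stable periodic solution of (1) for all large $\tau$.

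### D. An inequality for one NMDA connection

We measure the size of a zero-mean oscillation by

$$S[\xi]=\max\Big(\langle\xi^2\rangle^{1/2},\ \tfrac12\max_t|\xi|\Big).$$

For a sinusoid, $S$ is the rms amplitude.

**Lemma 2.** *Let $V=V_0+a+\xi(t)\le-58$ mV and $r=r_0+b+\rho(t)>0$, where $r_0>0$ and $\xi,\rho$ have zero mean. If $a>0$, $a\ge S[\xi]$ and $b\ge S[\rho]$, then*

$$0<\langle g(V)r\rangle-g(V_0)r_0<a\langle g'(V)r\rangle+b\langle g(V)\rangle.\tag{4}$$

*Proof.* Put $y=a+\xi\in[-a,3a]$ and $\sigma^2=\langle\xi^2\rangle\le a^2$. Note that $|\langle\xi\rho\rangle|\le ab$. By convexity of $g$,

$$\langle g(V)r\rangle\ge g(V_0)(r_0+b)+g'(V_0)\big[a(r_0+b)+\langle\xi\rho\rangle\big]>g(V_0)r_0 .$$

The second inequality says that the linear functional

$$\Psi[f]=\big\langle(af'(y)-f(y))\,r+bf(y)\big\rangle+f(0)r_0$$

is positive at $f(y)=g(V_0+y)$. Direct calculation gives

$$\Psi[1]=0,\qquad\Psi[y]=ab-\langle\xi\rho\rangle\ge0,$$

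$$\Psi[y^2]=r_0(a^2-\sigma^2)+2ba^2-\langle\xi^2\rho\rangle\ge0,$$

where the last step uses $\rho\le2b$. Since $g'(V_0)$ and $g''(V_0)$ are positive, it remains to treat the remainder $R$ of the quadratic Taylor polynomial of $f$.

The ratio

$$R'(y)/y^2=\int_0^1(1-s)\,g'''(V_0+sy)\,ds$$

is positive and strictly increasing. For $y<0$ we therefore have $R<0<R'$. For $0<y\le3a$ we have $R<yR'/3\le aR'$. As $y$ does not vanish identically, $\langle(aR'-R)r\rangle>0$.

Finally, $R(y)\ge g'''(V_0)y^3/6$, and $\langle y^3\rangle=a^3+3a\sigma^2+\langle\xi^3\rangle>0$ because $\xi\ge-2a$. Thus $b\langle R\rangle\ge0$, and $\Psi[R]>0$. ∎

## III. ANALYSIS OF THE STABILITY LIMIT ON THE RATE SHIFT

### A. Networks of arbitrary size

Let $\mathcal P$ be the set of populations that send or receive NMDA synapses. We say that a network has *no slow inhibition* if $Q_{jk}\ge0$ for all $j\in\mathcal P$ and $k\in\mathcal A$. Such a network may still have strong fast inhibition.

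We call an equilibrium of (3) *lifted* if, whenever $J_{jk}>0$,

$$x_j>0,\qquad x_j\ge S[\xi_j],\qquad c_kx_k\ge S[\rho_k].$$

That is, on both sides of every NMDA connection the mean shift is at least as large as the oscillation.

**Theorem 1.** *Consider the time-averaged system (3) with any zero-mean periodic forcing.*

*(a) A network with no slow inhibition has at most one stable admissible equilibrium, and that equilibrium is not lifted.*

*(b) In any network, a stable, admissible, lifted equilibrium has two properties. First, some proper subset of the NMDA currents is unstable when the other currents are frozen. Second, there is a positive tonic input to the populations in $\mathcal A$ whose linear effect on the shift is $-x$.*

*Proof.* At an admissible lifted equilibrium, multiply (4) by $J_{jk}$ and sum over $k$. Since $I=G(x)$ and $DG(x)x=MI$, we obtain, in every component,

$$I>0,\qquad\psi:=MI-I>0.\tag{5}$$

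(a) Here $M\ge0$ entrywise. By (5) and the Perron–Frobenius theorem, $M$ has a real eigenvalue greater than 1 at a lifted equilibrium, so that equilibrium is unstable.

Uniqueness follows by a classical argument for convex increasing maps (cf. Amann, 1976). Restrict $\Phi(x)=QG(x)$ to the coordinates in $\mathcal P$. The admissible values of these coordinates form a box, on which the entries of $D\Phi$ are non-negative and non-decreasing in $x$.

Let $x,\tilde x$ be stable fixed points and let $z=\min(x,\tilde x)$ componentwise. Then $\Phi(z)\le z$, so

$$0\le x-z\le\Phi(x)-\Phi(z)\le D\Phi(x)(x-z).$$

The matrix $D\Phi(x)$ has the same spectral radius as $M$, which is less than 1. Iterating the inequality gives $x=z$. By symmetry, $\tilde x=z$.

(b) By (5), the matrix $1-M+\operatorname{diag}(\psi_j/I_j)$ annihilates $I$. Expanding its determinant gives

$$0=\sum_{\mathcal B\subseteq\mathcal A}\det(1-M_{\mathcal{BB}})\prod_{j\notin\mathcal B}\frac{\psi_j}{I_j}.$$

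The term with $\mathcal B=\emptyset$ is positive, so $\det(1-M_{\mathcal{BB}})<0$ for some $\mathcal B$. Then $M_{\mathcal{BB}}$ has a real eigenvalue greater than 1, and stability implies $\mathcal B\ne\mathcal A$. This step is a standard $P$-matrix argument (Fiedler, Pták, 1962).

A tonic input $\epsilon\psi$ changes $x$, to first order, by $\epsilon Q(1-M)^{-1}\psi=-\epsilon QI=-\epsilon x$. ∎

Part (b) says that a lifted state responds paradoxically: added excitation lowers every rate that the oscillation has raised. This is the signature of inhibition stabilization (Tsodyks et al., 1997), here on the NMDA time scale.

### B. NMDA synapses on the excitatory population only

**Corollary.** *In the time-averaged Model 1, suppose the excitatory rate oscillates sinusoidally with amplitude $r_e^A>0$, and $\tau_{Ve}\ge\tau_{re}$. For all synaptic weights, the shift at a stable admissible equilibrium satisfies*

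$$\Delta r_e<r_e^A/\sqrt2.\tag{6}$$

*The constant cannot be reduced within this class.*

*Proof.* Here $\mathcal P=\mathcal A=\{e\}$ and

$$Q_{ee}=\frac{1-c_iW_{ii}}{\det(1-W\operatorname{diag}(c))}.$$

The determinant is positive because the fast subsystem is stable, so there is no slow inhibition. Moreover,

$$\frac{c_eS[\xi_e]}{S[\rho_e]}=\sqrt{\frac{1+\omega^2\tau_{re}^2}{1+\omega^2\tau_{Ve}^2}}\le1 .$$

An equilibrium violating (6) would therefore be lifted.

For sharpness, take $\tau_{Ve}=\tau_{re}$ and $\xi_e=A\cos\omega t$, and put $k(x)=g(V_{e0}+x)(r_{e0}+c_ex)$. Then $G(x)=J_{ee}[\langle k(x+\xi_e)\rangle-k(0)]$. For $0<\theta<1$, choose $J_{ee}$ so that $x=\theta A/\sqrt2$ is an equilibrium. There $M=xG'/G$, and

$$xG'-G=J_{ee}\big[\tfrac14k''(0)(\theta^2-1)A^2+O(A^3)\big]<0$$

for small $A$. The equilibrium is thus stable. ∎

Novikov and Gutkin used $r_e^A=10$ Hz, for which (6) gives 7.07 Hz. Their Model 1 has a shift of 2.8 Hz and their Model 2 a shift of 12.6 Hz. No choice of weights in Model 1 could give an admissible stable state with the latter shift. Their tabulated Model 2 state is lifted, so Theorem 1(b) applies to it.

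## IV. ANALYSIS OF TWO POPULATIONS WITH SLOW INHIBITION

Let both populations have the same parameters $\tau_r,\tau_V,c,r_0,V_0$. Let $\mathcal X$ be a compact interval around zero contained in $(-r_0/c,\ -58\text{ mV}-V_0)$.

**Theorem 2.** *Let $F\in C^1(\mathcal X)$, let $\delta>0$, and let $A>0$ be any sufficiently small amplitude. There are weights for Model 2, and zero-mean $T$-periodic inputs, such that $\xi_e=A\cos\omega t$, $|\xi_i-\xi_e|<\delta A$, and the following holds. In the coordinates $(x_e,I_e)\in\mathcal X\times[-1,1]$, all states are admissible and the time-averaged system is $\delta$-close in $C^1$ to*

$$\tau\dot x_e=F(x_e),\qquad\tau\dot I_e=-I_e .$$

*Without forcing, the same circuit satisfies this statement with $-x_e$ in place of $F(x_e)$.*

*Proof.* We use the balanced amplification of Murphy and Miller (2009). Put

$$W=\frac wc\begin{pmatrix}1&-1\\1&-1\end{pmatrix},\qquad J_{ee}=J_{ie}=K/w .$$

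Since $W^2=0$, the fast subsystem is stable and $Q=1+cW$. With $z=w(I_e-I_i)$, we get $x_e=I_e+z$ and $x_i=x_e-z/w$.

Any zero-mean trigonometric polynomials $\xi_e,\xi_i$ can be produced by solving the fast equations for $h_e,h_i$. Choose $\xi_e=A\cos\omega t$ and $\xi_i=\xi_e-m(t)/K$, where $m$ is a finite combination of $\cos l\omega t$, $l\ge1$. Then $\rho_e=\gamma A\cos\omega t+\gamma'A\sin\omega t$, with $\gamma>0$.

System (3) becomes

$$\tau\dot I_e=-I_e+O(K/w),$$

$$\tau\dot z=-z+K\big\langle[g(V_0+x_e+\xi_e)-g(V_0+x_i+\xi_i)](r_0+cx_e+\rho_e)\big\rangle .$$

The last term equals $f_m(x_e)+O(1/K)+O(K/w)$ in $C^1$, where

$$f_m(x)=\big\langle g'(V_0+x+A\cos\omega t)\,(r_0+cx+\gamma A\cos\omega t)\,m(t)\big\rangle .\tag{7}$$

The sine term drops out because $m$ is even. Adding the two equations gives $\tau\dot x_e=-x_e+f_m(x_e)$, up to the same errors.

Appendix A shows that the functions $f_m$ are dense in $C^1(\mathcal X)$. Choose $m$ so that $f_m$ is close to $F(x)+x$, then take $K$ large, and then take $w$ large. Admissibility follows from the choice of $\mathcal X$ and the smallness of $A$. Without forcing, the same calculation applies with $A=0$ and $m=0$. ∎

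Taking $F(x)=\Delta-x$ gives a stable, reversible shift of nearly $c\Delta$, however small the oscillation. Other choices give any finite number of stable states.

Pure sinusoids already make the ratio of shift to amplitude unbounded. For $m=(2\nu/A)\cos\omega t$, the function $f_m$ tends in $C^1$ to

$$\nu\big[g''(V_0+x)(r_0+cx)+\gamma g'(V_0+x)\big]>0$$

as $A\to0$. For small fixed $\nu>0$, this gives a stable shift that stays bounded away from zero.

## V. ANALYSIS OF A FIXED NETWORK DRIVEN BY ONE SIGNAL

In Theorem 2 the weights depend on the target, and the equations are averaged. We now remove both restrictions and allow any dimension. All populations have the same parameters $\tau_r,\tau_V,c,r_0,V_0$, and we assume

$$\tau>(3+2\beta r_0/c)\,\tau_r.\tag{8}$$

For the excitatory parameters of Novikov and Gutkin, the right-hand side is about 24 ms. Their values $\tau=200$ ms and $\omega/2\pi=20$ Hz are therefore covered.

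**Theorem 3.** *Fix $d\ge1$, $\omega>0$ and parameters satisfying (8). There exist a cube $\mathcal K=[-L,L]^d$, a sinusoid $h_0$ of frequency $\omega$, and a network (1) of $35d+8$ populations with inputs $b_jh(t)$, $b_j\in\mathbb R$, that has the following property.*

*Let $R\in\mathbb R^d$ be the rate deviations of $d$ designated excitatory populations. For every $F\in C^1(\mathcal K,\mathbb R^d)$ and every $\delta>0$, there are $\eta\in(0,\delta)$ and a zero-mean trigonometric polynomial $h$ of period $T$, with $\max|h-h_0|<\delta$, such that:*

1. *The stroboscopic map of (1) has a locally invariant, exponentially attracting manifold that is a graph over $R\in\mathcal K$.*
2. *On this manifold the map is $R\mapsto R+\eta\tilde F(R)$, with $\|\tilde F-F\|_{C^1(\mathcal K)}<\delta$.*
3. *Solutions on the manifold are admissible, and $R(t)$ varies by less than $\delta$ within a period.*

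The network, the frequency and the cube do not depend on $F$ or $\delta$.

The construction stores a small vector $x$ in neural integrators. NMDA synapses turn $x$ into a periodic voltage ripple, and a second group of synapses correlates this ripple with the weak harmonics of $h$. The correlation drives the integrators, and the harmonics can prescribe its Taylor polynomial in $x$ to any order. A further group of integrators magnifies $x$ to the fixed range $\mathcal K$.

Realizing vector fields by prescribing Taylor polynomials and rescaling is a method from the theory of parabolic equations (Poláčik, 1995). Letting time take the place of network width is related to the idea of Stelzer et al. (2021).

### A. Architecture

Write $g_0=g(V_0)$, and introduce the filters

$$\Lambda=(1+\tau_r\partial_t)^{-1},\qquad\Lambda_V=(1+\tau_V\partial_t)^{-1},\qquad\Lambda_\tau=(1+\tau\partial_t)^{-1}.$$

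A *relay* consists of an excitatory and an inhibitory population with the same input $u$. It makes $\Lambda u$ available to other populations with either sign, in agreement with Dale's law.

An *element* consists of five populations:

- One population receives an NMDA current $I$ and a fast input $v$.
- Its twin, of the opposite type, receives only $v$.
- An excitatory source receives a fast input $p$ and projects to the first population by an NMDA connection of weight $J_{\rm el}$.
- A relay receives the rate difference of the twins, excitatory minus inhibitory, divided by $c$.

The input to this relay is $\pm\Lambda I$, whatever $v$ is. Thus $\hat I=\Lambda^2I$ is available with either sign, and

$$\tau\dot I=-I+J_{\rm el}\big[g(V_0+\Lambda_V(I+v))\,(r_0+c\Lambda p)-g_0r_0\big].\tag{9}$$

A chain of four relays supplies $\Lambda h,\dots,\Lambda^4h$. It therefore supplies $N_1h$ and $N_1N_2h$, where

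$$N_l=\Lambda^2(\partial_t^2+l^2\omega^2)=\tau_r^{-2}(1-\Lambda)^2+l^2\omega^2\Lambda^2 .$$

The filter $N_l$ removes the $l$-th harmonic and no other.

Put $J_0=1/(cg_0)$ and $a_k=k/d$. For each $k=1,\dots,d$ we use the seven elements of Table 1. The small constants $J,\kappa>0$ are selected in Section V C.

Table 1. Elements of the network.

| Element | $J_{\rm el}$ | $v$ | $p$ |
|---|---|---|---|
| $\mathsf X_k$ | $J_0$ | $-\hat I[\mathsf X_k]$ | $\hat I[\mathsf X_k]+\hat I[\mathsf D_k^+]-\hat I[\mathsf D_k^-]$ |
| $\mathsf P_k$ | $J$ | $a_kh$ | $\hat I[\mathsf X_k]$ |
| $\mathsf D_k^\pm$ | $J$ | $a_kh+(\kappa/J)\sum_l\hat I[\mathsf P_l]$ | $\pm N_1N_2h$ |
| $\mathsf Y_k$ | $J_0$ | $-\hat I[\mathsf Y_k]$ | $\hat I[\mathsf Y_k]+\hat I[\mathsf X_k]-\hat I[\mathsf C_k^+]+\hat I[\mathsf C_k^-]$ |
| $\mathsf C_k^\pm$ | $J$ | $h+\hat I[\mathsf Y_k]$ | $\pm N_1h$ |

This gives $35d+8$ populations. The NMDA-receiving population is inhibitory in $\mathsf D_k^-$ and $\mathsf C_k^+$, and excitatory in the other elements. The designated populations are the excitatory members of the relays of $\mathsf Y_k$, so $R_k=c\hat I[\mathsf Y_k]$.

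The fast subsystem is triangular in the order: twin differences, relays, remaining variables. Its eigenvalues are $-1/\tau_r$ and $-1/\tau_V$, so it is stable. Variables not represented in (9), such as the difference between the two members of a relay, contribute only stable multipliers.

We take the forcing in the form

$$h=h_0+\lambda h_1+\varepsilon h_2.\tag{10}$$

The carrier $h_0$ is defined by $\Lambda_Vh_0=U:=A\cos\omega t$. The second harmonic $h_1$ is defined by $c\Lambda N_1h_1=\cos2\omega t$. The term $h_2$ belongs to the space $\mathcal T$ of trigonometric polynomials containing only harmonics $l\ge3$. We parametrize it by $\mu=c\Lambda N_1N_2h_2$, which is an arbitrary element of $\mathcal T$.

### B. Response of the elements

**Integrators.** The elements $\mathsf X_k$ and $\mathsf Y_k$ are tuned integrators (cf. Seung, 1996). Each has $v=-\hat I$ and $p=\hat I+e$, where $e$ is the remaining input. For $e=0$, every constant $I=x$ solves (9). With Laplace variable $s$, the linearization at $x$ is

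$$s\,q(s;x)\,\delta I=\Lambda e,\qquad s\,q(s;x)=\tau s+1-\Lambda^3-\nu(x)\Lambda_V(1-\Lambda^2),$$

where $\nu(x)=\beta(1-g_0)(r_0/c+x)$.

For $\operatorname{Re}s\ge0$ we have $|\Lambda_V|\le1$ and $|1-\Lambda^n|\le n\tau_r|s|$. Hence, by (8), for small $|x|$,

$$|q(s;x)-\tau|\le(3+2\nu(x))\tau_r<\tau .$$

The integrator therefore has one simple zero eigenvalue, and its other eigenvalues are stable. In the linearization, a periodic input causes the drift

$$T\langle e\rangle/q(0;x)\quad\text{per period},\qquad q(0;x)>0.\tag{11}$$

**The other elements.** For periodic $v$ and $p$, the scaled current $z=I/J$ of a periodic response satisfies

$$z=\Lambda_\tau\big[g(V_0+\Lambda_V(Jz+v))\,(r_0+c\Lambda p)-g_0r_0\big].\tag{12}$$

For bounded $p$ and small $|J|$, the right-hand side is a contraction on continuous periodic functions, and the resulting response is exponentially stable. The function $g$ is bounded and analytic in a strip around the real axis. By the analytic implicit function theorem, $z$ depends analytically on $(J,v,p)$, including at $J=0$.

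Hold the currents of $\mathsf X_k$ and $\mathsf Y_k$ at constant values $x_k$ and $y_k$, and define

$$D_k(x;\mu,\lambda)=\partial_\varepsilon\big\langle z[\mathsf D_k^+]-z[\mathsf D_k^-]\big\rangle\big|_{\varepsilon=0},$$

$$\varphi(y_k)=\partial_\lambda\big\langle I[\mathsf C_k^+]-I[\mathsf C_k^-]\big\rangle\big|_{\lambda=\varepsilon=0}.$$

The two members of a pair have the same response when $p=0$. Their linearized difference therefore obeys a closed, stable equation driven only by $p$. Perturbations of their common input $v$ do not enter it.

The function $D_k$ is linear in $\mu$. It is analytic in $(x,J,\kappa,\lambda)$ on a neighbourhood of zero that does not depend on $\mu$. At $J=\lambda=0$, equation (12) gives

$$D_k=2\Big\langle\mu\;g\Big(V_0+a_kU+\kappa\sum_l\big[(r_0+cx_l)\zeta_l-g_0r_0\big]\Big)\Big\rangle,\tag{13}$$

where

$$\zeta_l=\Lambda_V\Lambda^2\Lambda_\tau\,g(V_0+a_lU).$$

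In the same way, $\varphi(y)=2J\langle g(V_0+y+U)\cos2\omega t\rangle+O(J^2)$ in $C^1$. Differentiating in $y$ and integrating by parts twice gives

$$\varphi'(y)=\tfrac23JA^2\big\langle g'''(V_0+y+U)\sin^4\omega t\big\rangle+O(J^2).\tag{14}$$

### C. Parameter selection

For $h=h_0$, the network has periodic *reference solutions* with $x=0$ and any constant $y$. Fix $A>0$ and $\ell>0$ so small that, for all small $J,\kappa$, the reference solutions with $|y_k|\le3\ell$ are strictly admissible and (11) holds at them. By (14), $\varphi'>0$ on $[-3\ell,3\ell]$ for small $J>0$. Put $L=c\ell$.

**Lemma 3.** *For almost every sufficiently small $(J,\kappa)$, the following holds for every $n$. The Taylor polynomial of order $n$ of $D(\cdot\,;\mu,0)$ at $x=0$ can be made equal to any polynomial map $\mathbb R^d\to\mathbb R^d$ of degree at most $n$, by a choice of $\mu\in\mathcal T$.*

*Proof.* At $J=0$, formula (13) gives, for each multi-index $\alpha$,

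$$\lim_{\kappa\to0}\frac{\partial_x^\alpha D_k(0;\mu,0)}{2(c\kappa)^{|\alpha|}}=\big\langle\mu\;g^{(|\alpha|)}(V_0+a_kU)\,\zeta^\alpha\big\rangle .\tag{15}$$

Appendix B shows that no non-trivial finite combination of the functions $g^{(|\alpha|)}(V_0+a_kU)\zeta^\alpha$ is a trigonometric polynomial. A continuous periodic function orthogonal to $\mathcal T$ is a trigonometric polynomial. Hence the functionals (15) are linearly independent on $\mathcal T$.

For given $n$, choose one function $\mu_i\in\mathcal T$ for each pair $(k,\alpha)$ with $|\alpha|\le n$, so that the square matrix of the values (15) is invertible. The analytic function

$$\Delta_n(J,\kappa)=\det\big[\partial_x^\alpha D_k(0;\mu_i,0)\big]$$

is then non-zero at $J=0$ for small $\kappa\neq0$. Its zero set has measure zero, and so does the union of these sets over $n$. ∎

We fix small $J,\kappa>0$ outside this union. The network is now completely specified.

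### D. Selection of the waveform: proof of Theorem 3

**Step 1: magnification.** Set $\varepsilon=0$. Then $N_1N_2h=0$, the pairs $\mathsf D_k^\pm$ cancel, and the integrators $\mathsf X_k$ hold any small constant $x$. Write $x=\lambda\chi$, with $\chi_k\in\varphi([-2\ell,2\ell])$.

Consider the block formed by $\mathsf Y_k$ and $\mathsf C_k^\pm$. At $\lambda=0$ it has a curve of periodic solutions parametrized by $y_k$. Its linearization is triangular in the order: difference of the pair, integrator, sum of the pair. By Section V B, Lemma 1 applies with small parameter $\lambda$, and (11) gives the reduced map

$$y_k\mapsto y_k+\lambda T\,\frac{\chi_k-\varphi(y_k)}{q(0;y_k)}+O(\lambda^2).$$

Divide the fixed point equation by $\lambda$ and apply the implicit function theorem. For small $\lambda>0$ there is a fixed point, and it is exponentially stable because $\varphi'>0$. As a function of $\chi_k$, it converges in $C^2$ to $\varphi^{-1}(\chi_k)$ when $\lambda\to0$.

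Consequently, the corresponding readout $R$ converges in $C^2$ to

$$\Theta(\chi)=\big(c\,\varphi^{-1}(\chi_k)\big)_{k=1}^d .$$

**Step 2: the slow dynamics.** Fix a small $\lambda>0$. At $\varepsilon=0$ the whole network has a $d$-dimensional manifold of periodic solutions, parametrized by $\chi$.

The linearization is again triangular. The differences of the pairs $\mathsf D_k^\pm$ drive the $\mathsf X_k$. These drive the $\mathsf P_k$, which drive the sums of the pairs. The $\mathsf X_k$ also drive the stable blocks of Step 1. Thus all multipliers other than the $d$ unit multipliers of the $\mathsf X_k$ lie strictly inside the unit circle.

Apply Lemma 1 with small parameter $\varepsilon$ over the box $\mathcal O=\varphi([-\tfrac32\ell,\tfrac32\ell])^d$. By (11), the map on the resulting attracting manifold is

$$\chi_k\mapsto\chi_k+\frac{\varepsilon TJ}{\lambda}\,\frac{D_k(\lambda\chi;\mu,\lambda)}{q(0;\lambda\chi_k)}+O_{\lambda,\mu}(\varepsilon^2).\tag{16}$$

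**Step 3: the harmonics.** Extend $F$ to a $C^1$ field on $\mathbb R^d$. Choose a polynomial map $P$ that is close in $C^1(\mathcal O)$ to $(D\Theta)^{-1}F\circ\Theta$, and let $n$ be its degree.

The matrix in the proof of Lemma 3 remains invertible, with bounded inverse, for small $\lambda$. We can therefore choose $\mu_\lambda\in\operatorname{span}\{\mu_i\}$ so that the Taylor polynomial of order $n$ of $D(\cdot\,;\mu_\lambda,\lambda)$ equals $\lambda^nP(x/\lambda)$.

The coefficients of this polynomial stay bounded as $\lambda\to0$, so $\mu_\lambda$ stays bounded. The Taylor remainder is thus uniformly $O(|x|^{n+1})$, with gradient $O(|x|^n)$. Hence

$$\lambda^{-n}D(\lambda\chi;\mu_\lambda,\lambda)=P(\chi)+O(\lambda)\quad\text{in }C^1(\mathcal O).$$

With $\eta=\varepsilon TJ\lambda^{n-1}/q(0;0)$, the map (16) becomes

$$\chi\mapsto\chi+\eta\tilde P(\chi),\qquad\tilde P=P+O(\lambda)+O_\lambda(\varepsilon)\quad\text{in }C^1(\mathcal O).$$

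**Step 4: return to the firing rates.** On the manifold, $R=\tilde\Theta(\chi)$, where $\tilde\Theta\to\Theta$ in $C^2$ as first $\varepsilon\to0$ and then $\lambda\to0$. Since $\Theta(\mathcal O)=[-\tfrac32L,\tfrac32L]^d$, the map $\tilde\Theta$ is eventually a diffeomorphism whose image contains a neighbourhood of $\mathcal K$. In the coordinates $R$,

$$\tilde F(R)=\int_0^1D\tilde\Theta\big(\chi+s\eta\tilde P(\chi)\big)\,\tilde P(\chi)\,ds,\qquad\chi=\tilde\Theta^{-1}(R).$$

In the same limit this converges in $C^1(\mathcal K)$ to $(D\Theta\,P)\circ\Theta^{-1}$, which is as close to $F$ as we wish. Also $\eta\to0$, $h\to h_0$, and the solutions on the manifold approach the reference solutions uniformly over a period. The reference solutions are strictly admissible and have constant $R$.

Choosing $P$, then $\lambda$, and then $\varepsilon$ proves all three statements. ∎

### E. Comparison with tonic input

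Statement 2 of Theorem 3 is an Euler step for $\tilde F$. For small $\delta$, the rates therefore follow solutions of $dR/dt'=F(R)$ over any given bounded interval of the slow time $t'=\eta t/T$, while they remain in $\mathcal K$.

Because the approximation is in $C^1$, it also determines permanent states. Given finitely many hyperbolic sinks of $F$ inside $\mathcal K$, each yields an asymptotically stable $T$-periodic solution of (1) when $\delta$ is small. One fixed network can thus hold any finite number of rate patterns, placed arbitrarily close to prescribed points of $\mathcal K$.

**Proposition.** *For any weights and any constant inputs, a network (1) of $N$ populations has at most $2^{N(N+1)/2}(2N+1)^N$ linearly stable equilibria.*

*Proof.* Consider $N$ equations in $N$ real unknowns that are polynomials of degrees $m_j$ in the unknowns and in $k$ exponentials of linear forms. By the theorem of Khovanskii (1991), they have at most

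$$2^{k(k-1)/2}\Big(1+\sum_jm_j\Big)^k\prod_jm_j$$

non-degenerate solutions.

At an equilibrium, $r$ and $V$ are affine functions of $I$. Multiplying the $j$-th current equation by $1+e^{-\beta(V_j-V_h)}$ gives such a system, with $k=N$ and $m_j\le2$. Linearly stable equilibria are non-degenerate solutions of it. ∎

For an autonomous flow, a hyperbolic sink of the time-$T$ map is a linearly stable equilibrium. The conclusion of Theorem 3 is therefore impossible with constant inputs at any fixed $N$, even if all weights and inputs may depend on $F$.

## VI. CONCLUSION

In the time-averaged model, slow inhibition changes the kind of control that an oscillation can exert. Without it there is at most one stable admissible state, and the shift cannot reach the size of the oscillation at all NMDA connections. With it, two balanced populations can approximate any one-dimensional dynamics. Theorem 1 also makes a prediction that does not involve the weights: a stable lifted state must respond paradoxically to a suitable tonic excitation.

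In the full model, at ordinary NMDA time constants and frequencies, the waveform of one input can specify an arbitrary slow vector field in a fixed circuit. The mechanism is the correlation of presynaptic rate and postsynaptic voltage identified by Novikov and Gutkin. Its effects cannot in general be reproduced by an effective tonic drive or by effective synaptic weights.

Theorems 2 and 3 establish what is possible in principle. The former uses strong, precisely balanced weights, and its external inputs may be large even though the responses are small. The latter uses exact integrators and cancellations, and it gives no lower bound on the speed $\eta$, on the size of the basin of attraction, or on the tolerance to noise. How much of this control survives noise, imperfect tuning and non-linear gain functions remains open.

## APPENDIX A: DENSITY OF THE FUNCTIONS (7)

By the Hahn–Banach theorem, it suffices to show that a continuous linear functional $\mathcal L$ on $C^1(\mathcal X)$ that annihilates every $f_m$ is zero. The function

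$$\Gamma(s)=\mathcal L\big[x\mapsto g'(V_0+x+s)(r_0+cx+\gamma s)\big]$$

is real analytic on $\mathbb R$. The even function $\Gamma(A\cos\theta)$ is orthogonal to $\cos l\theta$ for all $l\ge1$. Hence $\Gamma$ is constant on $[-A,A]$, and therefore on $\mathbb R$.

For $V<V_h$,

$$g'(V)=\beta\sum_{l\ge1}(-1)^{l-1}\,l\,e^{l\beta(V-V_h)} .$$

For large negative $s$ this gives a convergent expansion

$$\Gamma(s)=\sum_{l\ge1}(\alpha_l+\alpha_l's)\,e^{l\beta s},$$

where $\alpha_l$ is a non-zero multiple of $\mathcal L[e^{l\beta x}(r_0+cx)]$. Letting $s\to-\infty$ shows first that the constant is zero, and then, successively, that all the coefficients vanish.

Polynomials in $e^{\beta x}$ are dense in $C^1(\mathcal X)$, and $e^{\beta x}(r_0+cx)>0$ on $\mathcal X$. The functions $e^{l\beta x}(r_0+cx)$, $l\ge1$, thus span a dense subspace, and $\mathcal L=0$. ∎

## APPENDIX B: INDEPENDENCE OF THE FUNCTIONS IN (15)

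We use a monodromy argument of the kind behind the Ostrowski–Kolchin theorem on the algebraic independence of integrals (Kolchin, 1968). Suppose that a finite sum satisfies

$$\sum_\alpha\phi_\alpha(t)\,\zeta(t)^\alpha=H(t),\qquad\phi_\alpha=\sum_kC_{k\alpha}\,g^{(|\alpha|)}(V_0+a_kU),\tag{B1}$$

where $H$ is a trigonometric polynomial. We show that all $C_{k\alpha}$ vanish.

### 1. Poles

The function $g_k(t)=g(V_0+a_kA\cos\omega t)$ is meromorphic in complex $t$. Its poles are the solutions of

$$a_kA\cos\omega t=V_h-V_0+i\pi(2l+1)/\beta,\qquad l\in\mathbb Z .$$

Such solutions exist. At each of them $\cos\omega t$ is not real, so $\sin\omega t\ne0$ and the pole is simple.

At a pole, $\operatorname{Re}\cos\omega t=(V_h-V_0)/(a_kA)$. Since $V_h\neq V_0$ and the $a_k$ are distinct, different functions $g_k$ have no pole in common. For every $n$, the function $g^{(n)}(V_0+a_kU)$ has its poles at exactly the same points as $g_k$.

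### 2. Analytic continuation

The function $\zeta_k$ solves

$$(1+\tau_V\partial_t)(1+\tau_r\partial_t)^2(1+\tau\partial_t)\,\zeta_k=g_k .$$

Hence

$$\zeta_k(t)=\zeta_k^0(t)+\int_0^tE(t-s)\,g_k(s)\,ds,$$

where $\zeta_k^0$ and the impulse response $E$ are entire functions, and $E\not\equiv0$.

Choose a pole $t_k$ of $g_k$, and a loop from 0 that winds once around $t_k$ and around no other pole of $g_1,\dots,g_d$. Continuation along this loop leaves $\zeta_l$ unchanged for $l\ne k$. It adds to $\zeta_k$ the entire function

$$e_k(t)=2\pi i\,\operatorname{Res}(g_k,t_k)\,E(t-t_k)\not\equiv0 .$$

The functions $\phi_\alpha$ and $H$ are single-valued. Continuing (B1) $n_k$ times around the $k$-th loop, for each $k$, we obtain near $t=0$

$$\sum_\alpha\phi_\alpha(t)\prod_k\big(\zeta_k(t)+n_ke_k(t)\big)^{\alpha_k}=H(t)\qquad\text{for all }(n_1,\dots,n_d)\in\mathbb Z^d .$$

Fix $t$ near 0 at which no $e_k$ vanishes. The polynomial $\sum_\alpha\phi_\alpha(t)Z^\alpha-H(t)$ in $Z\in\mathbb C^d$ vanishes on a product of infinite sets, so it is identically zero. Therefore $\phi_0=H$ and $\phi_\alpha=0$ for $\alpha\ne0$.

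In particular, every $\phi_\alpha$ is entire. Its $d$ summands have disjoint, non-empty sets of poles, so all $C_{k\alpha}=0$. ∎
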